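# Optimal Black-Box Symbolic Abstraction for Controller Design With Output Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-state abstractions for output-feedback control of plants that have finitely many inputs and outputs and are accessed only through images, preimages and elementary operations on sets of states.

(I) We give an algorithm whose iterates are all sound abstractions. On every plant, its $k$-th iterate is at least as tight as anything a sound algorithm with the same operations can produce in $k$ steps. It thus reaches a finite-state realization of the closure of the plant's behavior whenever any such algorithm does. This corrects and strengthens the main theorem of Majumdar, Ozay and Schmuck on their KAM algorithm.

(II) We show that the cost of this guarantee, $2^{O(k\log k)}$ symbolic steps, is optimal up to the constant in the exponent. We also show that the guarantee has no analogue for termination: no computable symbolic algorithm stops with a certified realization on all plants on which some other one does.

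## 1 Introduction

Abstraction-based controller design (ABCD) replaces a dynamical system by a finite one, solves a game on the finite system, and transfers the winning strategy back [20]. If the controller sees only finitely many output values, the finite system must contain every input/output sequence of the plant. The fewer additional sequences it has, the more specifications it allows us to enforce. This paper determines how tight an abstraction can be obtained from the usual symbolic operations on sets of states.

For example, take a mass that drifts along a line at an unknown constant velocity. A sensor reports whether it is to the left of, inside, or to the right of an interval. Six states describe all possible readings exactly, since the mass passes the three zones in one order or the other. Yet we will see that no sound algorithm working with images and preimages of the zones can find this description. The existence of a finite model is therefore too demanding a benchmark. We compare instead with everything that other algorithms can achieve on the same plant.

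Classical abstractions for output feedback are the knowledge construction [19] and $l$-complete approximation [17]. Majumdar, Ozay and Schmuck [15] combined the former with backward refinement in the style of Lee and Yannakakis [12]. Their main theorem [15, Thm. 4.6] makes two assertions about the resulting algorithm, KAM:

- Its output is sound once every reachable output has been explored.
- Its output is a realization if, in addition, its cover of the state space has stabilized.

Later work treats further refinement relations and state-based specifications [11, 21], as well as reachable simulation quotients [8]. Completeness is known up to a perturbation of the dynamics [14]. In safety verification it is also known relative to particular competitors, namely iteration with oracle-guided widening [1] and counterexample-guided refinement [5]. We know of no earlier procedure that is complete relative to all sound symbolic algorithms.

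**(I)** We present *Knowledge Abstraction with cover Enumeration* (KAE), which needs only the operations used by KAM. Theorem 4.2 shows that:

- Every iterate is sound, with no premise on the explored outputs. The premise of [15] does not in fact make KAM sound (Example 4.1).
- The $k$-th iterate is at least as tight as the output of any sound algorithm that takes $k$ steps with the same operations.
- KAE reaches a realization exactly when some realization has an inductive proof built from these operations. This holds on every plant on which KAM's cover stabilizes, and on further plants.

**(II)** We determine the limits of this guarantee. The first $k$ iterations take $2^{O(k\log k)}$ symbolic steps, and every sound symbolic algorithm with the same guarantee needs $2^{\Omega(k\log k)}$, even with randomization (Theorem 4.5). Moreover, no computable symbolic algorithm is optimal at recognizing that it has found a realization (Theorem 4.6).

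Our construction combines filtration from modal logic [2], best abstract transformers [4], and enumeration in the manner of Levin [13]. The key point is that a single finite system can be computed without set differences and still reproduce an algorithm's whole run on the plant. The use of set disjointness for symbolic lower bounds is due to Chatterjee et al. [3]. Exponential lower bounds for invariant inference in a different query model appear in [6].

All optimality statements concern black-box algorithms and count symbolic steps only. They do not cover methods that inspect the plant's equations or select individual states.

## 2 Preliminaries

**Systems.** We write $[a;b]$ for the integers from $a$ to $b$ and extend maps to sets by taking images. A *system* is a tuple $S=(X,X_0,U,F,Y,H)$ with initial states $\emptyset\ne X_0\subseteq X$, finite nonempty input and output sets $U$ and $Y$, nonempty successor sets $F(x,u)\subseteq X$, and an output map $H:X\to Y$. Put $X_y=H^{-1}(y)$.

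A *plant* is a system with $X_0=H^{-1}(Y_0)$ for a given $Y_0\subseteq Y$, as assumed in [15]. If $|U|=1$, we omit the input.

**Trace Semantics.** A path $x_0u_0x_1\dots$ starts in $X_0$ and satisfies $x_{i+1}\in F(x_i,u_i)$. Its external sequence is $H(x_0)u_0H(x_1)\dots$. Finite external sequences form the set $L(S)$, and infinite ones form $\mathrm{Ext}(S)$. The *knowledge set* $K_S(\nu)$ consists of the last states of the finite paths with external sequence $\nu$.

A system is *observable* if its initial states have pairwise distinct outputs, and so do the states in each $F(x,u)$. Its state is then determined by the external history.

**Control Problem.** A controller is a map $\sigma:Y(UY)^*\to U$. For an $\omega$-regular specification $\psi$, the set $\mathcal W(S,\psi)$ contains $\sigma$ if every sequence in $\mathrm{Ext}(S)$ that follows $\sigma$ satisfies $\psi$. If $\widehat S$ is finite-state, König's lemma gives

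$$L(S)\subseteq L(\widehat S)\ \Longrightarrow\ \mathrm{Ext}(S)\subseteq\mathrm{Ext}(\widehat S)\ \Longrightarrow\ \mathcal W(\widehat S,\psi)\subseteq\mathcal W(S,\psi).\tag{1}$$

## 3 Symbolic Abstraction for Output Feedback

We first fix the notions of abstraction and of algorithm. We then construct, from any finite family of sets, a sound abstraction that cannot be improved by an algorithm confined to these sets.

### 3.1 Sound Abstractions

**Definition 3.1.** A finite-state system $\widehat S$ is a *sound abstraction* of $S$ if $L(S)\subseteq L(\widehat S)$. It is a *realization* if $L(S)=L(\widehat S)$, that is, if $\mathrm{Ext}(\widehat S)$ is the topological closure of $\mathrm{Ext}(S)$.

**Remark 1.** In [15], soundness is expressed by a relation $\alpha$ from histories $\nu\in L(S)$ to abstract states that respects initial states, transitions and outputs. Controller refinement also needs $\alpha(\nu)\neq\emptyset$. This requirement is implicit in [15] and explicit in [20, 21]. By induction, the largest relation with the three properties is $\alpha=K_{\widehat S}$, which is the one used in [15, Thm. 4.6]. Its values are nonempty exactly when $L(S)\subseteq L(\widehat S)$.

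**Definition 3.2.** Let $\widehat S=(\widehat X,\widehat X_0,U,\widehat F,Y,\widehat H)$ be a possibly infinite system. An *annotation* of $\widehat S$ over $S$ assigns a set $I(z)\subseteq X_{\widehat H(z)}$ to every $z\in\widehat X$ such that

$$X_0\subseteq\bigcup_{z\in\widehat X_0}I(z),\qquad F(I(z),u)\subseteq\bigcup_{z'\in\widehat F(z,u)}I(z')\quad\text{for all }z,u.$$

By induction, every finite external sequence generated from a state of $I(z)$ can also be generated from $z$.

### 3.2 Symbolic Algorithms

We use the set-based model of [3, 10], with

$$\mathrm{Post}_u(A)=F(A,u),\qquad \mathrm{Pre}_u(A)=\{x\mid F(x,u)\subseteq A\}.$$

**Definition 3.3.** A *symbolic algorithm* knows $U$, $Y$ and $Y_0$. It holds a list of *regions*, initially $\emptyset$ and the sets $X_y$. In one *step* it either tests $A\subseteq B$ for two of its regions, or appends one of

$$A\cap B,\qquad A\cup B,\qquad \mathrm{Post}_u(A),\qquad \mathrm{Pre}_u(A),\qquad A\setminus B.$$

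The algorithm is *positive* if it never takes a difference. We say *Boolean* when differences are allowed.

Between steps, the algorithm may process the test answers arbitrarily. It may also *emit* finite-state systems, or controllers for a given specification. It is *sound* if, on every finite-state plant, all emitted systems are sound abstractions and all emitted controllers are winning.

Asking for soundness only on finite-state plants enlarges the class of competitors. Algorithms are deterministic unless stated otherwise. A randomized algorithm is sound if it is sound for every outcome of its coins.

A *cover* $\mathcal C$ of length $n$ is a list consisting of $\emptyset$, the sets $X_y$, and further sets $A_1,\dots,A_n\subseteq X$. It is a *derivation* if each $A_j$ results from earlier members by one allowed operation. A set is *definable* if it occurs in a derivation, and an annotation is definable if all its sets are.

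### 3.3 Sound Abstractions from Covers

Fix a plant $S$ and a cover $\mathcal C$. The *type* of a state is $\tau(x)=(H(x),\{j\mid x\in A_j\})$. The *block* of $t=(y,J)$ is

$$[t]=X_y\cap\bigcap_{j\in J}A_j .$$

Blocks may overlap. For every member $A$ of $\mathcal C$,

$$x\in A\iff[\tau(x)]\subseteq A.\tag{2}$$

**Definition 3.4.** The *block system* $S[\mathcal C]$ has states $\tau(X)$, initial states $\tau(X_0)$, output map $(y,J)\mapsto y$, and transitions

$$F_{\mathcal C}(t,u)=\tau\big(F([t],u)\big).$$

It is a finite-state plant with the same $U$, $Y$ and $Y_0$ as $S$.

**Proposition 3.5.** Let $\mathcal C$ be a cover of length $n$.

(a) $S[\mathcal C]$ is a sound abstraction of $S$, annotated by $t\mapsto[t]$. It can be computed from $\mathcal C$ in $O(|U||Y|^24^n)$ positive steps.

(b) If a system $\widehat S$ has an annotation by members of $\mathcal C$, then $L(S[\mathcal C])\subseteq L(\widehat S)$.

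(c) Suppose $\mathcal C$ contains all regions that an algorithm computes in its first $k$ steps on $S$. Then its first $k$ steps on $S[\mathcal C]$ are the same and receive the same answers. In particular, if the algorithm is sound and emits a system $\widehat S$, or a controller $\sigma$ for $\psi$, within these steps, then

$$L(S[\mathcal C])\subseteq L(\widehat S),\qquad\text{respectively}\qquad \sigma\in\mathcal W(S[\mathcal C],\psi).\tag{3}$$

*Proof.* ▶ (a) Since $x\in[\tau(x)]$, the map $\tau$ sends paths to paths, and $t\mapsto[t]$ is an annotation.

Put $O_J=\bigcup_{j\notin J}A_j$. The states of type $t'=(y,J)$ are those in $[t']\setminus O_J$. Hence $t'\in\tau(X)$ iff $[t']\not\subseteq O_J$, and

$$t'\in F_{\mathcal C}(t,u)\iff \mathrm{Post}_u([t])\cap[t']\not\subseteq O_J.$$

These tests use no differences, and there are $|Y|2^n$ candidate types.

▶ (b) Given a path $t_0u_0t_1\dots$ of $S[\mathcal C]$, we build a path $z_0u_0z_1\dots$ of $\widehat S$ with $[t_i]\subseteq I(z_i)$. The two paths then have equal outputs.

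▷ Write $t_0=\tau(x)$ with $x\in X_0$. Choose an initial $z_0$ with $x\in I(z_0)$ and apply (2).

▷ Write $t_{i+1}=\tau(x')$ with $x'\in F([t_i],u_i)\subseteq F(I(z_i),u_i)$. Choose $z_{i+1}\in\widehat F(z_i,u_i)$ with $x'\in I(z_{i+1})$ and apply (2).

▶ (c) We show by induction that the run on $S[\mathcal C]$ holds $\tau(A)$ wherever the run on $S$ holds $A$. This is true of the initial regions.

▷ By (2), members of $\mathcal C$ are unions of fibres of $\tau$. On such sets, $\tau$ commutes with intersection, union and difference, and $A\subseteq B$ iff $\tau(A)\subseteq\tau(B)$.

▷ By (2), $A$ is the union of the blocks $[t]$ with $t\in\tau(A)$. Therefore $F_{\mathcal C}(\tau(A),u)=\tau(\mathrm{Post}_u(A))$.

▷ If the step computes $\mathrm{Pre}_u(A)$, then this set belongs to $\mathcal C$, and

$$F_{\mathcal C}(t,u)\subseteq\tau(A)\iff F([t],u)\subseteq A\iff[t]\subseteq\mathrm{Pre}_u(A)\iff t\in\tau(\mathrm{Pre}_u(A)).$$

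Both runs thus emit the same objects. Soundness on the finite-state plant $S[\mathcal C]$ gives (3). ∎

## 4 Computing Abstractions

We recall KAM and show where its soundness fails. We then present KAE and its guarantees.

### 4.1 Knowledge Abstraction with Minimization

KAM [15, Alg. 2] maintains a family $\mathtt{Cover}$ of sets, initially the nonempty $X_y$. It also maintains a forest of nodes $\langle\nu,q,K_S(\nu)\rangle$ with $K_S(\nu)\subseteq q\in\mathtt{Cover}$. The roots are $\langle y,X_y,X_y\rangle$ for $y\in H(X_0)$.

An iteration treats each leaf $\langle\nu,q,K_S(\nu)\rangle$ as follows.

1. For each $\nu uy\in L(S)$ and each minimal $q'\in\mathtt{Cover}$ containing $K_S(\nu uy)$, it adds the child $\langle\nu uy,q',K_S(\nu uy)\rangle$.
2. If $K_S(\nu)\ne q$, it computes $s=q\cap\bigcap_u\mathrm{Pre}_u(Q_u)$, where $Q_u$ is the union of the sets $q'$ of the $u$-children.
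3. If $s\neq q$, it adds $s$ to $\mathtt{Cover}$, replaces $q$ by $s$ at nodes whose knowledge set lies inside $s$, and refines their parents in the same way.

The extracted system has the sets $q$ as states and the images of the forest edges as transitions. The loop exits when an iteration creates no new pair of cover set and knowledge set. We disregard KAM's optional early return. Note that KAM is a positive symbolic algorithm.

### 4.2 Illustrative Example

**Example 4.1.** Consider the cycle $x_0\to x_1\to x_2\to x_0$ with outputs $\mathsf a,\mathsf b,\mathsf b$ and initial state $x_0$.

The first iteration creates $\langle\mathsf{ab},X_{\mathsf b},\{x_1\}\rangle$. The second expands this node, creates $\langle\mathsf{abb},X_{\mathsf b},\{x_2\}\rangle$, and adds $\{x_1\}$ to $\mathtt{Cover}$. Both outputs now occur at expanded nodes, so the premise of [15, Thm. 4.6] holds.

However, no edge enters a node with output $\mathsf a$. The extracted system misses $\mathsf{abba}\in L(S)$ and is not sound.

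KAM records only the transitions that it has explored. The block system avoids this problem because it takes the successors of entire blocks.

### 4.3 Knowledge Abstraction with Cover Enumeration

**Algorithm Description.** KAE combines the block systems of all short derivations. Given sound abstractions $S_1,\dots,S_r$ of $S$, the system $\mathrm{Meet}(S_1,\dots,S_r)$ is built in two stages, without any symbolic steps.

First, perform a joint subset construction. Its states are the tuples $(K_{S_1}(\nu),\dots,K_{S_r}(\nu))$ for $\nu\in\bigcap_iL(S_i)$. The tuple of $\nu$ has the last letter of $\nu$ as output, is initial if $\nu$ is a single letter, and has the tuples of the words $\nu uy$ as $u$-successors.

Second, repeatedly delete tuples that have no successor for some input. Every word in $L(S)$ extends within $L(S)$ under every input, so tuples of such words are never deleted. The result is a finite observable system with

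$$L(S)\subseteq L(\mathrm{Meet}(S_1,\dots,S_r))\subseteq\bigcap_iL(S_i).\tag{4}$$

> **Algorithm 1 (KAE).** For $k=0,1,2,\dots$:
>
> 1. Execute every derivation $\mathcal C$ of length $k$ and compute $S[\mathcal C]$.
> 2. Let $\widehat S_k$ be the Meet of these systems and, if $k>0$, of $\widehat S_{k-1}$.
> 3. Emit $\widehat S_k$.

KAE has a positive and a Boolean version, according to the operations allowed in derivations.

**Finite-State Abstractions.** The following is our main result.

**Theorem 4.2.** Fix either the positive or the Boolean operations, for KAE, for its competitors and for definability. For every plant $S$, the following hold.

(i) *Soundness.* Each $\widehat S_k$ is an observable sound abstraction of $S$, and $L(\widehat S_{k+1})\subseteq L(\widehat S_k)$.

(ii) *Optimality.* If a sound symbolic algorithm emits $\widehat S$ on $S$ within $k$ steps, then $L(\widehat S_k)\subseteq L(\widehat S)$. If it emits a controller $\sigma$ for $\psi$ within $k$ steps, then $\sigma\in\mathcal W(\widehat S_k,\psi)$.

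(iii) *Realization.* The following are equivalent:

- (R1) $\widehat S_k$ is a realization for all large $k$.
- (R2) Some sound symbolic algorithm emits a realization on $S$.
- (R3) Some realization of $S$ has a definable annotation.

(iv) *Comparison with KAM.* If KAM's loop exits on $S$, or if $\mathtt{Cover}$ stabilizes, then (R1) holds. The converse is false.

(v) *Cost.* For fixed $U$ and $Y$, KAE emits $\widehat S_k$ within $2^{O(k\log k)}$ symbolic steps.

For part (iv) we first prove a proposition. It also shows how to repair KAM without enumeration: replace its extraction step by the block system.

**Proposition 4.3.** Suppose that KAM's loop exits after iteration $N$, or that it runs forever and $\mathtt{Cover}$ does not change after iteration $N$. Let $\mathcal C$ contain $\mathtt{Cover}$ and all knowledge sets computed up to that iteration. Then $S[\mathcal C]$ is a realization of $S$.

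*Proof.* By Proposition 3.5(a,b), it suffices to find a system with language $L(S)$ that is annotated by members of $\mathcal C$. The *depth* of a word is its number of inputs.

▶ Suppose the loop exits. Every knowledge set of depth $N$ then occurred at a smaller depth. By induction, all nonempty knowledge sets belong to $\mathcal C$. Take the system with states $\nu\in L(S)$ and transitions $\nu\to\nu uy$, and put $I(\nu)=K_S(\nu)$.

▶ Suppose the loop runs forever. Take as states the pairs $(\nu,q)$ with $\nu\in L(S)$, where:

- $q=K_S(\nu)$ if $\nu$ has depth at most $N$;
- $q$ is any minimal member of $\mathtt{Cover}$ containing $K_S(\nu)$ otherwise.

The pairs of depth zero are initial, and the output is the last letter of $\nu$. The $u$-successors of $(\nu,q)$ are all pairs $(\nu uy,q')$. This system has language $L(S)$. We check that $I(\nu,q)=q$ is an annotation. The initial condition is clear.

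▷ If $q=K_S(\nu)$, then $F(q,u)=\bigcup_yK_S(\nu uy)$, which is covered by the successors' sets.

▷ Otherwise KAM creates $\langle\nu,q,K_S(\nu)\rangle$ after iteration $N$. Its set $q$ is never replaced, as it is minimal in the final cover. When the node is expanded, its children carry exactly the sets of the successors of $(\nu,q)$. The set $s$ computed by KAM satisfies $K_S(\nu)\subseteq s\subseteq q$. If $s\ne q$, then $s$ would belong to $\mathtt{Cover}$, contradicting minimality. Hence $s=q$, which means $F(q,u)\subseteq Q_u$ for all $u$. ∎

*Proof of Theorem 4.2.* ▶ (i) follows from Proposition 3.5(a) and (4). These also give

$$L(\widehat S_k)\subseteq L(S[\mathcal C])\quad\text{for every derivation }\mathcal C\text{ of length at most }k.\tag{5}$$

▶ (ii) The competitor's regions form a derivation of length at most $k$. Combine (5) with (3), and use (1) for the controller.

▶ (iii) KAE is itself sound, so (R1) implies (R2).

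Assume (R2), and let $\mathcal C$ list the regions computed before the emission. By (3) and Proposition 3.5(a), $S[\mathcal C]$ is a realization. Its annotation by blocks is definable, which gives (R3).

Assume (R3). Concatenating derivations of the finitely many annotating sets gives one derivation containing them all. Proposition 3.5(b), (5) and (i) give (R1).

▶ (iv) The regions that KAM computes up to iteration $N$ form a positive derivation. Apply Proposition 4.3, (5) and (i). Example 5.1 refutes the converse.

▶ (v) Put $M=k+|Y|+1$. There are at most $(3M^2+2|U|M)^k$ derivations of length $k$. Each costs $O(|U||Y|^24^k)$ steps by Proposition 3.5(a). Summing over the iterations gives the bound. ∎

**Iterative ABCD with KAE.** Since $\widehat S_k$ is finite and observable, controlling it is a perfect-information $\omega$-regular game. We can decide this game and compute a finite-memory winning strategy if there is one [22]. By (1), that strategy is an output-feedback controller for $S$. *Iterative ABCD* solves these games for $k=0,1,\dots$ until it succeeds.

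Let $L(x)$ be the set of finite external sequences generated from a state $x$.

**Corollary 4.4.**

(a) If some sound symbolic algorithm with the same operations emits a controller for $\psi$ on $S$, then iterative ABCD returns a finite-memory controller in $\mathcal W(S,\psi)$.

(b) Suppose that $L(x)\subseteq L(x')$ defines a well-quasi-order on $X$, as it does when $S$ has a finite bisimulation or trace-equivalence quotient. Then every sound abstraction $\widehat S$ satisfies $L(\widehat S_k)\subseteq L(\widehat S)$ for large $k$. In particular, KAE reaches a realization if one exists.

*Proof.* Part (a) follows from Theorem 4.2(ii). For (b) we use the standard saturation argument [7]. By the subset construction, we may assume that $\widehat S$ is observable. Define $I_0(z)=X_{\widehat H(z)}$ and

$$I_{n+1}(z)=X_{\widehat H(z)}\cap\bigcap_u\mathrm{Pre}_u\Big(\bigcup_{z'\in\widehat F(z,u)}I_n(z')\Big).$$

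By induction and observability, $x\in I_n(z)$ iff all words of $L(x)$ of depth at most $n$ lie in $L(z)$. For each $z$, these sets form a descending chain of downward-closed sets, so they stabilize. The limits cover $X_0$ as required because $L(S)\subseteq L(\widehat S)$. They therefore form a definable annotation. Apply Proposition 3.5(b) and (5). ∎

**The Cost of Enumeration.** One may hope that a guided search gives the guarantee of Theorem 4.2(ii) much more cheaply. The next theorem rules this out.

**Theorem 4.5.** Consider plants with two inputs and five outputs, one of them initial. Let $\mathcal A$ be a sound symbolic algorithm, possibly Boolean and randomized, and let $f$ be nondecreasing. Suppose that whenever a sound positive algorithm emits $\widehat S$ on a plant within $k$ steps, $\mathcal A$ emits on that plant, within $f(k)$ steps and with probability at least $2/3$, a system whose language is contained in $L(\widehat S)$. Then $f(k)=2^{\Omega(k\log k)}$.

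**Termination.** KAE does not announce that it has reached a realization. Call a symbolic algorithm *exact* if it returns a realization on every plant on which it halts. In view of Theorem 4.2, it is natural to ask for an exact algorithm that halts whenever any other one does. This is weaker than detecting stabilization, which is noted to be undecidable in [15], since it concerns only plants on which finitely many tests prove exactness. It is still impossible.

**Theorem 4.6.** Consider plants with one input and five outputs, one of them initial. No computable exact algorithm, even a Boolean one, halts on every plant on which some computable positive exact algorithm halts.

Both theorems are proved in the appendix.

**Symbolic Implementations.** If the transition relation and the sets $X_y$ are finite unions of rational polyhedra, all steps are effective by quantifier elimination. Regions need not be convex. The bound in Theorem 4.2(v) does not include the explicit computation of Meet, and we make no claim that full enumeration is practical.

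## 5 Hybrid System Examples

The first example separates KAE from KAM and shows what is lost by avoiding set differences. The second returns to the drifting mass.

**Example 5.1.** Consider a plant with one input, states $g_x$ and $b_x$ for real $x\ge0$, and three further states $i,j,e$. The states $g_x$ and $b_x$ have output $\mathsf a$. The others have outputs $\mathsf i,\mathsf j,\mathsf e$, and $i$ and $j$ are initial. The transitions are

$$i\to g_0,\qquad g_x\to g_{x+1},\qquad b_x\to b_{x-1}\ (x\ge1),\qquad b_x\to e\ (x<1),\qquad e\to e.$$

In $\Sigma_1$, the successors of $j$ are all the $g_x$. In $\Sigma_2$, they are all the $b_x$. By induction over derivations, membership of $g_x$ in a definable set is constant for large $x$, and so is membership of $b_x$.

*KAE succeeds on $\Sigma_1$, but KAM's cover never stabilizes.* The behavior is $(\mathsf i+\mathsf j)\mathsf a^\omega$. Its three-state realization is annotated by $X_{\mathsf i}$, $X_{\mathsf j}$ and $\mathrm{Post}(X_{\mathsf j})$. So the positive iterate $\widehat S_1$ is already a realization.

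KAM's loop never exits, since the knowledge sets $\{g_n\}$ are all different. Its cover sets are built without Post. By induction, each of them contains $g_x$ for large $x$ iff it contains $b_x$ for large $x$. Suppose the cover stabilized. In the annotation from the proof of Proposition 4.3, a set attached to $\mathsf i\mathsf a^{n+1}$ would then contain $b_n$ for large $n$. This would put a word of $\mathsf i\mathsf a^+\mathsf e$ into $L(\Sigma_1)$, a contradiction.

*On $\Sigma_2$, differences are necessary.* Here $L(\Sigma_2)$ consists of the nonempty prefixes of words in $\mathsf i\mathsf a^*\cup\mathsf j\mathsf a^+\mathsf e^*$. The natural five-state realization has two $\mathsf a$-states, annotated by $\mathrm{Post}(X_{\mathsf j})$ and $X_{\mathsf a}\setminus\mathrm{Post}(X_{\mathsf j})$. So the Boolean iterate $\widehat S_2$ is a realization.

In contrast, the property "if $A$ contains $g_x$ for large $x$, then it contains $b_x$ for large $x$" holds for the initial regions and is preserved by all positive operations. For any positive derivation $\mathcal C$, we therefore have $b_n\in[\tau(g_n)]$ for large $n$. Thus $\Sigma_2[\mathcal C]$ generates a word of $\mathsf i\mathsf a^+\mathsf e$. By (3), no sound positive algorithm emits a realization.

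For invertible, autonomous and fully initialized plants, symbolic algorithms cannot improve on $l$-complete approximation at all.

**Proposition 5.2.** Suppose that $|U|=1$, $X_0=X$, and $F$ is a bijection of $X$. If a sound symbolic algorithm emits $\widehat S$ within $k$ steps, then $L(\widehat S)$ contains every nonempty word whose nonempty factors of length at most $2k+2$ all lie in $L(S)$.

*Proof.* Words of $L(S)$ extend in both directions within $L(S)$. So the given word extends, letter by letter, to a bi-infinite word $w$ with the same property. For each $i$, choose a state $x_i$ whose outputs at times $-k,\dots,k+1$ are $w_{i-k},\dots,w_{i+k+1}$.

Let $\mathcal C$ be the algorithm's derivation. Here Post and Pre are the images under $F$ and $F^{-1}$. The type of a state therefore depends only on its outputs at times $-k,\dots,k$. Hence $\tau(F(x_i))=\tau(x_{i+1})$, and the types $\tau(x_i)$ form a path in $S[\mathcal C]$. All types are initial, so (3) applies. ∎

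**Example 5.3.** Let $X=X_0=\mathbb R^2$ and $F(p,v)=(p+v,v)$. The output is $\mathsf l$ for $p<0$, $\mathsf m$ for $0\le p\le1$, and $\mathsf r$ for $p>1$.

Since $p$ is monotone, every external sequence lies in $\mathsf l^*\mathsf m^*\mathsf r^*\cup\mathsf r^*\mathsf m^*\mathsf l^*$. All nonempty words of this form occur. Velocity $\pm1/n$ with a suitable offset gives exactly $n$ middle readings, and velocity $\pm3$ can skip the middle. The plant thus has a six-state realization.

The word $\mathsf l\,\mathsf m^{2k+1}\mathsf l$ is not in $L(S)$, but its nonempty proper factors are. By Proposition 5.2, it belongs to every abstraction that a sound algorithm emits within $k$ steps. No such abstraction satisfies "never return to $\mathsf l$ after leaving it", although the realization does.

Consequently, no symbolic algorithm is both sound at every stop and certain to reach a realization whenever one exists, as the abstract of [15] states for KAM. This is so even for fully initialized plants, where the premise on explored outputs holds automatically. Condition (R3) describes exactly when a realization can be reached.

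## A Additional Proofs

The *$n$-neighborhood* of a state $x$ is the subgraph induced by the states at undirected distance at most $n$ from $x$. It is rooted at $x$ and labeled with inputs and outputs. We use the usual locality property of modal formulas.

**Lemma A.1.** Membership of $x$ in a region built by a fixed sequence of at most $n$ operations depends only on the isomorphism class of its $n$-neighborhood. Two plants in which the same classes occur give the same answers during the first $n$ steps of any symbolic algorithm.

*Proof.* Use induction on the number of operations. Set operations act pointwise. Post and Pre inspect only the neighbors of $x$, and the $n$-neighborhood of $x$ determines their $(n-1)$-neighborhoods. Finally, an inclusion test fails iff some occurring class witnesses its failure. ∎

### A.1 Proof of Theorem 4.5

We use the disjointness bound of Kalyanasundaram and Schnitger (see [18]). Two players who hold subsets of an $N$-element set must exchange $\Omega(N)$ bits to decide, with error at most $1/3$, whether the subsets intersect. This holds even with shared randomness.

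Let $\mathcal K=[1;m]^m$ be a set of *keys*. Alice holds $P\subseteq\mathcal K$ and Bob holds $Q\subseteq\mathcal K$.

▶ *The plant.* The inputs are $u$ and $v$. The outputs are $\mathsf i,\mathsf a,\mathsf e,\mathsf g,\mathsf z$, with $Y_0=\{\mathsf i\}$. Input $u$ moves along two chains

$$g_0\to g_1\to g_2\to\cdots\qquad\text{and}\qquad\cdots\to b_1\to b_0\to e.$$

The state $g_0$ has output $\mathsf i$. The state $e$ has output $\mathsf e$ and loops under both inputs. All other chain states have output $\mathsf a$.

Each chain state $z\neq e$ carries a set of keys $T(z)$, subject to $T(g_n)\cap P=\emptyset$ and $T(b_n)\supseteq Q$. On each chain, we let every permitted set occur on arbitrarily long stretches of consecutive states.

Each such $z$ also has private copies of the following states.

▷ A tail $t_m\to\dots\to t_1\to t_0\to t_0$, traversed under both inputs.

▷ For every $\lambda\in T(z)$, states $s^\lambda_1,\dots,s^\lambda_m$. Input $v$ takes $s^\lambda_i$ to $t_{\lambda(i)}$. Input $u$ takes it to $s^\lambda_{i+1}$, or to $t_0$ if $i=m$.

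The state $t_0$ has output $\mathsf z$, and the other private states have output $\mathsf g$. Finally, put $F(z,v)=\{t_0\}\cup\{s_1^\lambda\mid\lambda\in T(z)\}$.

The plant is the disjoint union of a part known to Alice and a part known to Bob.

▶ *Intersecting sets.* Let $\kappa\in P\cap Q$. For $j\in[1;m]$, define

$$R_j=\mathrm{Pre}_u^{j-1}(X_{\mathsf z})\cup\mathrm{Pre}_u^{j}(X_{\mathsf g}).$$

Then $t_l\in R_j$ iff $l\ne j$. Next put $W_{m+1}=\emptyset$ and

$$W_i=\mathrm{Pre}_v(R_{\kappa(i)})\cup\mathrm{Pre}_u(W_{i+1}).$$

By downward induction, $s_i^\lambda\in W_i$ iff $\lambda(j)\neq\kappa(j)$ for some $j\ge i$. So $s_1^\lambda\in W_1$ iff $\lambda\ne\kappa$. Let

$$V=X_{\mathsf g}\cup X_{\mathsf z}\cup\big((X_{\mathsf i}\cup X_{\mathsf a})\cap\mathrm{Pre}_v(W_1\cup X_{\mathsf z})\big).$$

A chain state $z\ne e$ lies in $V$ iff $\kappa\notin T(z)$. Hence $V$ consists of all private states and all $g_n$.

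Consider the positive algorithm that computes $V$ and tests $X_{\mathsf i}\subseteq V$, $\mathrm{Post}_u(V)\subseteq V$ and $\mathrm{Post}_v(V)\subseteq V$. If all tests succeed, it emits a system generating all sequences without $\mathsf e$. It is sound on every plant, since $V$ is disjoint from $X_{\mathsf e}$ by construction. Sharing the iterated preimages, it succeeds on our plant within $cm$ steps, for an absolute constant $c$.

Therefore $\mathcal A$ emits a system that never generates $\mathsf e$, within $f(cm)$ steps and with probability at least $2/3$.

▶ *Disjoint sets.* Now the key set $Q$ is permitted on both chains. Given a derivation $\mathcal C$ of length $n$, choose $g_i$ and $b_j$ in the middle of sufficiently long stretches that carry $Q$. Their $n$-neighborhoods are isomorphic, so $\tau(g_i)=\tau(b_j)$ by Lemma A.1. Thus $\tau(e)$ is reachable from $\tau(g_0)$ in $S[\mathcal C]$. By (3), every system emitted by $\mathcal A$ generates $\mathsf e$, whatever its coins.

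▶ *The protocol.* The players simulate $f(cm)$ steps of $\mathcal A$ with shared coins. Each keeps their own part of every region. Operations need no communication, and a test needs two bits. They answer "intersecting" iff a system that never generates $\mathsf e$ is emitted.

The error is at most $1/3$, so $f(cm)=\Omega(m^m)$. Since $f$ is nondecreasing, $f(k)=2^{\Omega(k\log k)}$. ∎

### A.2 Proof of Theorem 4.6

A Wang tile $t$ has edge colors $\mathrm W(t),\mathrm E(t),\mathrm S(t),\mathrm N(t)$. Gurevich and Koryakov [9] proved that it is undecidable whether a finite set of tiles admits a doubly periodic tiling of the plane.

A *helix* is a periodic sequence of tiles $(t_i)_{i\in\mathbb Z}$ such that, for some $\ell\ge1$ and all $i$,

$$\mathrm E(t_i)=\mathrm W(t_{i+1}),\qquad \mathrm N(t_i)=\mathrm S(t_{i+\ell}).\tag{6}$$

Through $(a,b)\mapsto t_{a+b\ell}$, helices correspond to doubly periodic tilings that are invariant under the translation $(\ell,-1)$.

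**Lemma A.2.** The finite tile sets without a helix are not recursively enumerable.

*Proof.* Tile sets with a helix are recursively enumerable, so it suffices to prove undecidability.

Given $T$, form $T^+$ by replacing every east color $h$ with a fresh copy $h'$ and adding two kinds of auxiliary tiles, for all horizontal colors $h,g$ of $T$:

- *copy tiles* with $(\mathrm W,\mathrm E,\mathrm S,\mathrm N)=(h',h,*,*)$;
- *shift tiles* with $(\mathrm W,\mathrm E,\mathrm S,\mathrm N)=(h',g,\bar h,\bar g)$.

The star and the barred colors are fresh. In any tiling by $T^+$, each column has tiles of a single kind, and original and auxiliary columns alternate. A copy column passes the horizontal colors on unchanged. A shift column passes them on one row lower.

▷ Suppose $T$ has a tiling with periods $(p,0)$ and $(0,p)$. Insert a shift column after every $p$-th column and a copy column after each of the others, lowering the subsequent columns at each shift. The result has periods $(2p,-1)$ and $(0,p)$, so $T^+$ has a helix.

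▷ Suppose $T^+$ has a helix. It then has a tiling with periods $(2p,0)$ and $(0,p)$ for some $p\geq 1$. Delete the auxiliary columns and undo their shifts. This gives a tiling by $T$ with periods $(0,p)$ and $(p,s)$ for some $s$, which is doubly periodic. ∎

We now construct, for each nonempty tile set $T$, a plant $S_T$ with outputs $\mathsf i,\mathsf a,\mathsf e,\mathsf p,\mathsf r$ and $Y_0=\{\mathsf i\}$.

▶ *Labels.* Number the vertical colors within $[1;c-1]$. The *labels* are the horizontal colors of $T$ and the pairs $(t,j)\in T\times[0;2c+1]$. They form a graph with edges

$$h\to h,\qquad \mathrm W(t)\to(t,0)\to(t,1)\to\dots\to(t,2c+1)\to\mathrm E(t).$$

Call $(t,0)\dots(t,2c+1)$ a *segment*. The labels $(t,j)$ with $j\in\{0,\mathrm S(t),c\}$ are *receiving*. The labels $(t,c+1+j)$ with $j\in\{0,\mathrm N(t),c\}$ are *sending*. Give the labels distinct positive numbers.

▶ *The plant.* For each $t\in T$, take a bi-infinite directed line of states with output $\mathsf a$, labeled

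$$\cdots\ \mathrm W(t)\ \mathrm W(t)\ (t,0)\cdots(t,2c+1)\ \mathrm E(t)\ \mathrm E(t)\ \cdots.$$

Attach the following private states to each line state $x$:

- a predecessor with output $\mathsf i$, if the label of $x$ is sending;
- a successor with output $\mathsf e$ and a self-loop, if the label is not receiving;
- a path $d_1\to\dots\to d_j\to x$, where $j$ is the number of the label, $d_1$ has output $\mathsf p$, and the other $d_i$ have output $\mathsf r$.

Put $D_1=X_{\mathsf p}$ and $D_{j+1}=\mathrm{Post}(D_j)\cap X_{\mathsf r}$. For the label $\lambda$ with number $j$, put $P_\lambda=\mathrm{Post}(D_j)\cap X_{\mathsf a}$. In $S_T$, this is the set of line states labeled $\lambda$.

▶ *Claim 1. If $T$ has no helix, some computable positive exact algorithm halts on $S_T$.*

The algorithm computes the regions $P_\lambda$ and tests that:

1. $P_{(t,0)}\ne\emptyset$ for some $t$;
2. $\mathrm{Post}(X_{\mathsf i})=\bigcup_{\lambda\text{ sending}}P_\lambda$ and $\mathrm{Post}(X_{\mathsf e})\subseteq X_{\mathsf e}$;
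3. $\mathrm{Post}(P_\lambda)\subseteq X_{\mathsf e}\cup\bigcup_{\lambda\to\mu}P_\mu$ for all $\lambda$;
4. $P_\lambda\cap\mathrm{Pre}(X_{\mathsf e})=\emptyset$ for all $\lambda$;
5. $P_\lambda\cap\mathrm{Pre}(X_{\mathsf a})=\emptyset$ for all non-receiving $\lambda$.

If all tests succeed, as they do on $S_T$, it returns the three-state system generating the nonempty prefixes of words in $\mathsf i\mathsf a^+\mathsf e^*$. Otherwise it runs forever.

To prove exactness, take any plant that passes the tests. By tests 2 and 3, it generates only such prefixes. Since $\mathsf e$ can only be followed by $\mathsf e$, it remains to show that it generates $\mathsf i\mathsf a^{n+1}\mathsf e$ for every $n\ge0$. Suppose it misses this word for some $n$.

▷ Tests 1, 3 and 4 give an infinite sequence of transitions $x_0\to x_1\to\cdots$ with $x_i\in P_{\lambda_i}$, where $\lambda_0\to\lambda_1\to\cdots$ is a path in the label graph that begins with a segment. By tests 2, 3 and 5, whenever $\lambda_i$ is sending, $\lambda_{i+n}$ is receiving.

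▷ Put $d=n+c+1$. If a segment of tile $t$ starts at position $i$, then the positions $i+d+\{0,\mathrm N(t),c\}$ are receiving. Receiving positions in different segments are more than $c$ apart. So these are the three receiving positions of a single segment. That segment starts at $i+d$, and its tile has south color $\mathrm N(t)$.

▷ The nonempty set of segment starts is thus closed under adding $d$. From some point on, it is a union of $\ell\geq1$ residue classes modulo $d$. (Bounded space eliminates errors in a similar way in [16].) The tiles of the successive segments therefore satisfy (6) for all large indices.

▷ In that range, two windows of $\ell$ consecutive tiles coincide. Repeating the stretch between their starting points gives a helix, a contradiction.

▶ *Claim 2. If $T$ has a helix that uses every tile, no exact algorithm halts on $S_T$.*

Suppose one halts after $k$ steps. Let the helix have period $N$ and parameter $\ell$, and put $D=2c+2k+4$. Form a cycle of length $ND$. Place the segment of $t_i$ at position $iD$, and label the following $2k+2$ positions with $\mathrm E(t_i)=\mathrm W(t_{i+1})$. Attach private states as before, and call the resulting plant $S'$.

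The cycle and the lines of $S_T$ show the same label windows of length $2k+1$. So the two plants have the same $k$-neighborhoods. By Lemma A.1, the algorithm returns the same system on both.

Now let $n=\ell D-c-1$. By (6), every sending position of the cycle is followed, $n$ positions later, by a receiving one. Thus $\mathsf i\mathsf a^{n+1}\mathsf e\notin L(S')$. This word belongs to $L(S_T)$, because no receiving position follows a sending one on a line. The returned system cannot realize both plants.

▶ *Conclusion.* Suppose that a computable exact algorithm $\mathcal A$ halts wherever some computable positive exact algorithm does. By the two claims, $T$ has no helix iff $\mathcal A$ halts on $S_{T'}$ for every nonempty $T'\subseteq T$.

Each $S_{T'}$ is effectively definable in Presburger arithmetic, and so are its regions. All tests are therefore decidable, and these finitely many runs can be simulated. This enumerates the tile sets without a helix, contradicting Lemma A.2. ∎
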